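# A Necessary and Sufficient Condition for Converse Duality under All Linear Constraints and Costs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A closed convex objective on $R^n$ and a consistent finite system of convex constraints are held fixed, while further linear constraints and a linear cost vary. Two conditions are proved necessary and sufficient for every solution of the Dorn–Wolfe dual, for all such linear data, to be accompanied by a primal solution of equal value. No differentiability, strict convexity or constraint qualification is assumed. When the fixed constraints are absent or satisfy Slater's condition, the stronger property that every finite dual supremum is a primal minimum is also characterized. Examples show that the conditions are independent.

## TABLE OF CONTENTS

1. Introduction
2. Notation
3. Convex Functions and Their Asymptotes
4. Duality with Conjugate Functions
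5. A Family of Convex Programs and Their Duals
6. An Exact Converse Duality Theorem
7. Remarks
8. Examples

Bibliography

## 1. Introduction.

Dorn [1] attached a dual program to the minimization of $f(x)+p'x$ under linear constraints. The direct half of his theorem holds for every continuously differentiable convex $f$. The converse half, which passes from a dual solution to a primal one, assumes that $\nabla f$ has a differentiable right inverse on the whole space. As he observed, this excludes the singular quadratic functions covered in [2].

Wolfe [3] extended the dual to convex constraints, and Schechter [4] to subgradients. The converse theorems of Hanson, Huard and Mangasarian [5, Chapter 8] require a nonsingular Hessian or strict convexity. With linear constraints, a converse is also known under a relative interior condition [6, Theorem 31.1], for separable functions [7], and for piecewise linear-quadratic functions [8, Chapter 11]. Bertsekas [9] and Borwein, Burachik and Yao [10] give closedness conditions for a zero gap, and those of [10] are necessary and sufficient. They concern the Fenchel dual, however, which may use every affine minorant of $f$. Dorn's dual uses only tangents, and it can attain a maximum strictly below the Fenchel value (Example 2).

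This paper determines exactly when the converse holds for all linear constraints and costs, the remaining convex data being fixed. In the simplest case the answer is that no tangent hyperplane may contain an asymptote of $f$, and that each attained gradient must be approachable by attained gradients along every segment issuing from it in the domain of the conjugate. Since the conditions are necessary, they follow from every sufficient hypothesis that does not involve the linear data. Under a multiplier assumption on the fixed constraints, the stronger theorem of linear programming is characterized as well. As far as I know, both characterizations are new. The use of flat asymptotes comes from Klee [11] and, in questions of attainment, from Martínez-Legaz, Noll and Sosa [12].

## 2. Notation.

Vectors are columns, a prime marks the transpose, and vector inequalities are componentwise. The positive and negative parts of $z$ are $z^+$ and $z^-$. A *flat* is a nonempty affine subspace.

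Convex functions may take the value $+\infty$. The symbols dom, epi, ri, $\partial f$ and $f^*$ denote the effective domain, epigraph, relative interior, subdifferential and conjugate, as in [6]. A *tangent* of $f$ is an affine minorant that agrees with $f$ at some point. The set of slopes of tangents is written $D(f)$. For differentiable $f$ it is the range of $\nabla f$. For closed proper convex $f$,

$$\operatorname{ri}\operatorname{dom} f^*\subset D(f)\subset \operatorname{dom} f^* . \tag{2.1}$$

## 3. Convex Functions and Their Asymptotes.

An *asymptote* of a set is a flat at distance zero from the set which does not meet it. Let $F$ be closed, proper and convex on $R^n$. An asymptote of $F$ means one of $\operatorname{epi}F$. It *lies in* an affine function $a$ if it is contained in the graph of $a$. It is *parallel to* $a$ if it lies in $a+\beta$ for some real $\beta$.

The flat $\{(x,a(x)):Cx=e\}$ is at distance zero from $\operatorname{epi}F$ exactly when some sequence satisfies

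$$Cx_j\to e,\qquad \limsup\,(F-a)(x_j)\le 0. \tag{3.1}$$

The first lemma is a localized form of a fact about sets without asymptotes [11].

**Lemma 1.** Let $a$ be affine, and suppose that $(e-Cx_j)^+\to0$ and $\limsup(F-a)(x_j)\le0$. Then either some $x$ satisfies $Cx\ge e$ and $F(x)\le a(x)$, or an asymptote of $F$ of dimension at least $n-\operatorname{rank}C$ lies in $a$.

*Proof.* The right hand sides for which $Cx\ge e$ is solvable form a polyhedral cone, which is closed. Hence $P=\{x:Cx\ge e\}$ is nonempty. By Hoffman's theorem [13], $\operatorname{dist}(x,P)$ is at most a constant times $|(e-Cx)^+|$. The polyhedron $\tilde P=\{(x,a(x)):x\in P\}$ is therefore at distance zero from $\operatorname{epi}F$.

Suppose that these two sets do not meet. Choose a nonempty face $G$ of $\tilde P$ of least dimension among those at distance zero from $\operatorname{epi}F$. Take $\eta_j\in G$ and $\xi_j\in\operatorname{epi}F$ with $\eta_j-\xi_j\to0$.

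If the affine hull of $G$ contained a point $\xi$ of $\operatorname{epi}F$, then $\xi\notin G$, and the segment from $\xi$ to $\eta_j$ would contain a relative boundary point of $G$. By convexity that point is within $|\eta_j-\xi_j|$ of $\operatorname{epi}F$. One of the finitely many proper faces of $G$ would then be at distance zero, contrary to the choice of $G$.

So the affine hull of $G$ is an asymptote. Every face of $P$ is invariant under translation by the kernel of $C$, which gives the bound on the dimension. ∎

Let $\mathcal N$ be the class of closed proper convex functions having no asymptote parallel to a tangent.

For a finite $f$ with a tangent $\ell$, the function $e\mapsto\inf\{(f-\ell)(x):Cx=e\}$ is finite and convex on the range of $C$, hence continuous there. By (3.1), an asymptote parallel to $\ell$ then lies over a flat $M$ exactly when

$$f-\ell\ \text{ does not attain its infimum on } M. \tag{3.2}$$

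**Lemma 2.** For $i=1,\dots,r$ let $f_i\in\mathcal N$, let $\ell_i$ be a tangent of $f_i$, and let $U_i$ be an affine map. Put $B_i(x)=(f_i-\ell_i)(U_ix)$. If $Cx_j\to e$ and $B_i(x_j)\to\beta_i<\infty$ for each $i$, then some $x$ satisfies $Cx=e$ and $B_i(x)\le\beta_i$ for each $i$.

*Proof.* Consider the closed convex set

$$E_i=\{(z,\rho):(f_i-\ell_i)(z)\le\rho\le\beta_i+1\}.$$

Suppose points $(z_j,\rho_j)$ of $E_i$ approach a flat $N$. Along a subsequence $\rho_j\to\rho$. The linear equations in $z$ expressing $(z,\rho)\in N$ have residuals tending to zero at $z_j$. Lemma 1, with $a=\ell_i+\rho$, gives a point of $N\cap E_i$. Thus $E_i$ has no asymptote.

A finite product of closed convex sets without asymptotes has none ([11, Theorem 4], [12, Corollary 2]). The flat $\{(U_ix,\beta_i)_{i\le r}:Cx=e\}$ is at distance zero from $E_1\times\dots\times E_r$, so it meets that product. ∎

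## 4. Duality with Conjugate Functions.

The Fenchel dual of minimizing $F(x)+p'x$ subject to $Ax\ge b$ can be written

$$\text{Maximize}\quad g(m,v)=m(0)+b'v \tag{4.1}$$

over affine minorants $m$ of $F$ and vectors $v$ with

$$\nabla m=A'v-p,\qquad v\ge0. \tag{4.2}$$

This will be called Problem II\*. For each feasible pair and each $x$,

$$F(x)+p'x-g(m,v)=(F-m)(x)+v'(Ax-b). \tag{4.3}$$

Both terms on the right are non-negative when $Ax\ge b$, which is weak duality. The following asymptotic form of duality is classical.

**Lemma 3.** If Problem II\* has a finite supremum $\gamma$, there is a sequence with

$$(b-Ax_j)^+\to0,\qquad\limsup\,[F(x_j)+p'x_j]\le\gamma. \tag{4.4}$$

*Proof.* The function $V(z)=\inf\{F(x)+p'x:Ax\ge z\}$ is convex. Its conjugate is $F^*(A'v-p)$ for $v\ge0$ and $+\infty$ otherwise. Hence $V^{**}(b)=\gamma$. Since this is finite, $V$ is proper and $V^{**}$ is its lower semicontinuous hull [6, Theorem 12.2]. So there are $z_j\to b$ with $V(z_j)\to\gamma$, and (4.4) follows. ∎

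## 5. A Family of Convex Programs and Their Duals.

Fix a closed proper convex function $f$ on $R^n$. Fix also a vector $c$, possibly empty, of finite convex functions, with $c(x)\le0$ at some point of $\operatorname{dom}f$. The *linear data* $A,b,p$ are arbitrary, and $A$ may have any number of rows. An equation is written as two inequalities.

Problem I is

$$\text{Minimize}\quad\phi(x)=f(x)+p'x\quad\text{subject to}\quad c(x)\le0,\quad Ax\ge b. \tag{5.1}$$

With $L_\lambda=f+\lambda'c$, Problem II is

$$\text{Maximize}\quad g=L_\lambda(u)-u'y+b'v \tag{5.2}$$

subject to

$$y\in\partial L_\lambda(u),\qquad A'v-y=p,\qquad\lambda\ge0,\qquad v\ge0. \tag{5.3}$$

This is Wolfe's dual. For differentiable $f$ and $c(x)=-x$, eliminating $y$ and $\lambda$ gives exactly the pair in Dorn's theorem.

Let $F$ equal $f$ where $c\le0$ and $+\infty$ elsewhere. Let $\mathcal T$ be the set of all tangents of the functions $L_\lambda$, $\lambda\ge0$. Its members are minorants of $F$. The variables $u,\lambda,y$ enter Problem II only through the tangent $\ell(x)=L_\lambda(u)+y'(x-u)$. Thus Problem II is Problem II\* with $m$ restricted to $\mathcal T$, and its feasible points will be written $(\ell,v)$.

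Call $\ell\in\mathcal T$ *highest* if $\ell+\epsilon\notin\mathcal T$ for all $\epsilon>0$. Only highest members can occur in a solution of Problem II. When $c$ is empty, every member is highest.

The two conditions on $\ell$ are the following.

**(A)** No asymptote of $F$ lies in $\ell$.

**(B)** For every affine $m$ with $\inf(F-m)>0$ there are arbitrarily small $t>0$ such that $(1-t)\ell+tm$ is majorized by a member of $\mathcal T$.

Only the second part of the theorem uses the further assumption

**(Q)** Every tangent of $F$ belongs to $\mathcal T$.

This is trivial for empty $c$. By the Kuhn–Tucker theorem [6, Theorem 28.2], it holds under Slater's condition: some point of $\operatorname{ri}\operatorname{dom}f$ satisfies $c\le0$, strictly in the non-affine components. In particular it holds in Dorn's setting.

## 6. An Exact Converse Duality Theorem.

**Theorem.** Let $f$ and $c$ be as in Section 5, and let $\ell\in\mathcal T$.

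(i) Suppose $\ell$ is highest. Then (A) and (B) together are necessary and sufficient for the following to hold for all $A,b,p$: if some pair $(\ell,v)$ solves Problem II, then Problem I has a solution and

$$\text{Minimum }\phi=\text{Maximum }g.$$

Consequently the converse duality theorem holds for all linear data if and only if every highest member of $\mathcal T$ satisfies (A) and (B).

(ii) Suppose (Q) holds. Then the absence of asymptotes of $F$ parallel to $\ell$ is necessary and sufficient for the following to hold for all $A,b,p$: if some pair $(\ell,v)$ is feasible for Problem II and that problem has a finite supremum, then Problem I has a solution and

$$\text{Minimum }\phi=\text{Supremum }g.$$

*Proof.* Write $y=\nabla\ell$.

(i) *Sufficiency.* Let $(\ell,v)$ solve Problem II with value $\gamma$. Suppose a pair $(m,\bar v)$ feasible for Problem II\* had a larger value. After lowering $m$ by a small constant, the value is still larger and $\inf(F-m)>0$.

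By (B) there are $t\in(0,1)$ and $\ell_1\in\mathcal T$ with $\ell_1\ge(1-t)\ell+tm$. Two affine functions so ordered have the same slope. The pair $(\ell_1,(1-t)v+t\bar v)$ is therefore feasible for Problem II, and its value exceeds $\gamma$. This contradiction shows that Problem II\* also has supremum $\gamma$.

Take the sequence of Lemma 3. By (4.3),

$$\limsup\,[(F-\ell)(x_j)+v'(Ax_j-b)]\le0. \tag{6.1}$$

The first term is non-negative and the second has non-negative lower limit, so both tend to zero. Apply Lemma 1 with $a=\ell$ to the system

$$Ax\ge b,\qquad v'(Ax-b)\le0 .$$

Because of (A), the system has a solution with $F(x)\le\ell(x)$. This $x$ is feasible for Problem I, and (4.3) gives $\phi(x)=\gamma$. It is optimal by weak duality.

*Necessity of (A).* A slightly more general computation will serve again in part (ii). Suppose the flat $\{(x,\ell(x)+\beta):Cx=e\}$ is at distance zero from $\operatorname{epi}F$, and take $x_j$ as in (3.1) with $a=\ell+\beta$. Let $Ax\ge b$ express $Cx=e$, and put $p=-y$. Then $(\ell,0)$ is feasible for Problem II with value $\ell(0)$. Since $Ax_j-b\to0$, (4.3) shows that every feasible pair satisfies

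$$g\le\limsup\,[F(x_j)-y'x_j]\le\ell(0)+\beta. \tag{6.2}$$

When $\beta=0$, the pair $(\ell,0)$ thus solves Problem II. The assumed property gives an $x$ with $Cx=e$ and $F(x)=\ell(x)$. So the flat meets $\operatorname{epi}F$, and (A) holds.

*Necessity of (B).* First take $A=0$, $b=0$, $p=-y$. All feasible tangents have slope $y$, and $\ell$ is highest, so $(\ell,0)$ solves Problem II. Hence there is a point $x_0$ with

$$F(x_0)=\ell(x_0). \tag{6.3}$$

Now let $\inf(F-m)>0$, let $\epsilon>0$, and write $(m-\ell)(x)=d'x-\alpha$. Then

$$d'x<\alpha\quad\text{whenever}\quad F(x)=\ell(x). \tag{6.4}$$

Consider the single constraint $-d'x\ge-\alpha$ with the cost $p=-y-\epsilon d$. The pair $(\ell,\epsilon)$ is feasible for Problem II. If it were optimal, the assumed property and (4.3) would give an $x$ with $F(x)=\ell(x)$ and $d'x=\alpha$, contrary to (6.4).

So there is a better feasible pair. Write it as $(\ell_1,\epsilon-t)$, where $t\le\epsilon$. Feasibility gives $\nabla\ell_1=y+td$, and the improvement in value gives $\ell_1(0)>\ell(0)-t\alpha$. Together these say that

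$$\ell_1>(1-t)\ell+tm. \tag{6.5}$$

At $x_0$ one has $\ell_1(x_0)\le F(x_0)=\ell(x_0)$, so (6.5) yields $t(d'x_0-\alpha)<0$. By (6.4), $t>0$. As $\epsilon$ was arbitrary, (B) holds.

(ii) *Sufficiency.* Let $(\ell,v)$ be feasible for Problem II, whose supremum $\gamma$ is finite. Let $(m,\bar v)$ be feasible for Problem II\*, fix $t\in(0,1)$, and put $m_t=(1-t)\ell+tm$. Then

$$F-m_t=(1-t)(F-\ell)+t(F-m). \tag{6.6}$$

Both terms are non-negative, so both are bounded along a minimizing sequence for $F-m_t$. Pass to a subsequence along which $F-\ell\to\beta$ and $F-m\to\bar\beta$.

Apply Lemma 1 with $a=\ell+\beta$ to the linear equation $(m-\ell)(x)=\beta-\bar\beta$. It gives a point at which $F-\ell\le\beta$ and therefore $F-m\le\bar\beta$. At that point (6.6) attains its infimum $\mu\ge0$. Thus $m_t+\mu$ is a tangent of $F$, and by (Q) it belongs to $\mathcal T$. It follows that

$$\gamma\ge(1-t)\,g(\ell,v)+t\,g(m,\bar v).$$

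Letting $t\to1$ shows that Problem II\* has supremum $\gamma$.

Take the sequence of Lemma 3. By (4.3), the two terms in brackets in (6.1) are bounded. Along a subsequence they tend to limits $\beta_1,\beta_2$ with $\beta_1+\beta_2\le\gamma-g(\ell,v)$. Apply Lemma 1 with $a=\ell+\beta_1$ to

$$Ax\ge b,\qquad v'(Ax-b)\le\beta_2 .$$

The resulting point is feasible for Problem I and has $\phi(x)\le\gamma$. Weak duality gives optimality and equality.

*Necessity.* Take a flat in the graph of $\ell+\beta$ at distance zero from $\operatorname{epi}F$, and use the data that led to (6.2). Problem II has a finite supremum, at most $\ell(0)+\beta$. The assumed property gives an $x$ with $Cx=e$ and $F(x)\le\ell(x)+\beta$. So the flat is not an asymptote. ∎

## 7. Remarks.

For Dorn's two types of inequality constraints, condition (B) at a tangent $\ell$ of slope $y$ reads as follows.

| Type | Constraints | Condition (B) |
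|---|---|---|
| I | $Ax\ge b,\ x\ge0$ | For each affine $m$ with $\inf_{x\ge0}(f-m)>0$, there are arbitrarily small $t>0$ for which some tangent of $f$ majorizes $(1-t)\ell+tm$ on $x\ge0$. |
| II | $Ax\ge b$ | For each $\bar y\in\operatorname{dom}f^*$, there are arbitrarily small $t>0$ with $(1-t)y+t\bar y\in D(f)$. |

Sign constraints and equations can be placed among the rows of $A$. The conditions for Type II are therefore sufficient for all four types in [1].

The primal solution $x$ in part (i) satisfies $\ell(x)\le L_\lambda(x)\le F(x)=\ell(x)$. So $u$ may be replaced by $x$ in the dual solution. If $L_\lambda$ meets $\ell$ at only one point, then $x=u$, which is the form of Dorn's conclusion.

For empty $c$, part (ii) says that $\mathcal N$ is exactly the class of objectives for which a finite dual supremum is always a primal minimum. The classical cases belong to it for the following reasons.

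(a) *Functions with $D(f)$ relatively open.* By (2.1), each tangent $\ell$ has its slope in $\operatorname{ri}\operatorname{dom}f^*$. Then $f-\ell$ is constant along a subspace and has compact level sets on the orthogonal complement [6, Theorem 27.1]. Projecting a sequence (3.1) onto that complement shows that no asymptote is parallel to $\ell$.

This case includes finite strictly convex functions and real analytic convex functions. For them the set where $f=\ell$ is a flat, which places $\nabla\ell$ in $\operatorname{ri}\operatorname{dom}f^*$ by the same theorem. It also includes Dorn's functions, for which $D(f)=R^n$. His right inverse is a continuous selection of $\partial f^*$, so $f^*$ is differentiable [6, Theorems 25.1, 25.6] and $x=u$.

(b) *All closed proper convex functions of one variable.* The only flats to examine are points, where closedness suffices, and the whole line, which contains a point of tangency.

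(c) *Finite convex piecewise linear-quadratic functions.* This follows from (3.2), since a quadratic function bounded below on a polyhedron attains its infimum there [14].

These cases may be mixed freely.

**Corollary 1.** Let $f(x)=\sum_{i=1}^r f_i(U_ix)$, where $f_i\in\mathcal N$ and the $U_i$ are affine. Suppose some $x$ has $U_ix\in\operatorname{ri}\operatorname{dom}f_i$ for all $i$. Then $f\in\mathcal N$. If moreover $f$ is finite, the constraints are linear and both problems are feasible, then both have solutions and their values agree.

*Proof.* By the subdifferential rules [6, Theorems 23.8, 23.9], each tangent of $f$ has the form $\ell=\sum\ell_i\circ U_i$ with $\ell_i$ tangent to $f_i$. So $f-\ell=\sum B_i$ in the notation of Lemma 2. Along a sequence (3.1) with $a=\ell+\beta$, the non-negative terms $B_i$ are eventually bounded. Pass to a subsequence along which they converge. Lemma 2 then gives a point with $Cx=e$ and $f-\ell\le\beta$. Hence $f\in\mathcal N$.

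In the last assertion, weak duality and part (ii) solve Problem I. The Kuhn–Tucker theorem then solves Problem II with the same value. ∎

**Corollary 2.** Suppose (Q) holds and that $f$ and every $c_i$ belong to $\mathcal N$. If Problem II has a finite supremum and a feasible point with all $\lambda_i>0$, then Problem I has a solution whose value is that supremum.

*Proof.* The tangent at this feasible point is $\ell=\ell_0+\sum\lambda_i\ell_i$, where $\ell_0$ is tangent to $f$ and $\ell_i$ to $c_i$. On $\operatorname{dom}F$,

$$F-\ell=(f-\ell_0)+\sum\lambda_i(c_i-\ell_i)+\sum\lambda_i(-c_i),$$

and every term is non-negative. A sequence (3.1) with $a=\ell+\beta$ therefore has a subsequence along which $f-\ell_0$, $c_i-\ell_i$ and $\ell_i$ $(i\ge1)$ converge. Adjoin the equations $\ell_i(x)=\lim\ell_i(x_j)$, $i\ge 1$, to $Cx=e$. Lemma 2 gives a solution with $c\le0$ and $f-\ell\le\beta$. So no asymptote is parallel to $\ell$, and part (ii) applies. ∎

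Positivity of the multipliers cannot be omitted. For $f=x_2^2$ and $c=\exp(-x_1)-x_2$, with zero linear data, the dual attains the value $0$ and the primal infimum $0$ is not attained.

Finally, the sufficiency proofs apply Lemma 1 only to systems whose rows lie in the row space of $A$. For a given $A$, only asymptotes of dimension at least $n-\operatorname{rank}A$ need be excluded.

## 8. Examples.

Conditions (A) and (B) are taken here with $c$ empty, and $p=0$ in each particular program.

In the first four examples $f(w,s)$ is convex and continuously differentiable on the plane, and nonincreasing in $s$. Also $f-\sigma w-\tau s$ has bounded level sets whenever $\tau<0$. Thus affine minorants have $\tau\le0$, and all slopes with $\tau<0$ belong to $D(f)$ and satisfy (A) and (B). Only slopes $(\sigma,0)$ remain to be examined.

For such a slope in Examples 2–4, $(f-\ell)(w_j,s_j)\to0$ forces $w_j$ to tend to a fixed number and $s_j$ to be bounded below. The set where $f=\ell$ is then a half-line in the direction $(0,1)$, and the sequence approaches it. A flat at distance zero from a half-line meets it, so (A) holds in these three examples.

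**Example 1. (B) without (A).** Let $\rho=\sqrt{w^2+s^2}-s$ and $f=\rho^2$. Since $\inf_s f=0$ for every $w$, the only slope $(\sigma,0)$ in $\operatorname{dom}f^*$ is zero, and (B) holds. The zero tangent contains an asymptote over the line $w=1$.

Under the constraints $w\ge1$, $w\ge0$, $s\ge0$, dual feasibility forces $\rho(u)=0$ and $v=0$. The dual maximum is $0$, and the primal infimum $0$ is not attained.

**Example 2. (A) without (B).** Let $f=w^2+\rho^2$. Every $(\sigma,0)$ belongs to $\operatorname{dom}f^*$, but only $(0,0)$ belongs to $D(f)$, so (B) fails. Under the constraints of Example 1 the dual attains its maximum $0$, while the primal infimum and the Fenchel value are $1$.

**Example 3. Part (i) without part (ii).** Let $f=w^2+[(w+\exp(-s))^+]^2$. The slope $(\sigma,0)$ belongs to $D(f)$ exactly when $\sigma<0$. So $D(f)$ is relatively open in the half-plane $\tau\le0$, (B) holds, and the converse theorem is true for all linear data. Under the constraint $w=1$, however, the primal infimum is $2$ and the dual supremum is $\sup_{\sigma<0}(\sigma-\sigma^2/4)=0$.

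**Example 4. The converse theorem is not preserved by sums.** Non-convex gradient ranges are well known [6], [15]. Enumerate the rationals as $q_1,q_2,\dots$, and let $f=h^*$, where

$$h(\sigma,\tau)=\tfrac12(\sigma^2+\tau^2)+\sup_j\{q_j\sigma-\tfrac12q_j^2+j\tau\}.$$

As $h$ is closed and strongly convex, $f$ is finite and continuously differentiable. One has $h=+\infty$ for $\tau>0$, while for $\tau\le0$

$$h(\sigma,\tau)=\sigma^2+\tfrac12\tau^2-\inf_j\{\tfrac12(\sigma-q_j)^2+j|\tau|\}.$$

Hence $h(\sigma,0)=\sigma^2$ and $f\ge\frac14w^2+\frac12(s^-)^2$, which gives the behavior used above for (A).

The vector $(2q_j,j)$ is a subgradient of $h$ at $(q_j,0)$. For irrational $\sigma$, the infimum divided by $|\tau|$ tends to infinity as $\tau\to0$, so there is no subgradient at $(\sigma,0)$. Thus $(\sigma,0)\in D(f)$ exactly when $\sigma$ is rational. Condition (B) holds, and the converse theorem is true for $f$ with all linear data. In particular, "arbitrarily small $t$" in (B) cannot be replaced by "all small $t$".

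Now minimize $f(w_1,s_1)+f(w_2,s_2)$ subject to $w_1+\sqrt2\,w_2\ge1$. Dual feasibility requires both $v$ and $\sqrt2\,v$ to be rational, so $v=0$ and the dual maximum is $0$. The primal infimum is at least $1/12$.

**Example 5. Constraints of rank $n-1$ must be tested.** Let $n\ge3$. The finite convex function below has the property in part (ii) whenever $\operatorname{rank}A\le n-2$, yet the converse theorem fails for a system of rank $n-1$. The possible dimensions of asymptotes of convex bodies were studied by Klee [16].

In $R^{n-1}$ let $Z$ be the convex hull of the balls

$$\{w:w_1=\dots=w_{i-1}=0,\ |w|^2\le w_i\},\qquad i=1,\dots,n-1.$$

The first nonzero coordinate of any nonzero point of $Z$ is positive, so $0$ is an extreme point of this compact set. Every line through $0$ contains another point of $Z$.

Put $\delta(w)=\operatorname{dist}(w,Z)^2$. The origin is an extreme point of $\operatorname{epi}\delta$. The convex envelope of the restriction of $\delta$ to the sphere $|w|=1/j$ is closed, and is therefore positive or infinite at $0$. So there is an affine $a_j$ with $a_j(0)>0$ and $a_j\le\delta$ on that sphere. By convexity, $a_j\le\delta$ outside the sphere as well. After scaling down, $a_j(0)\le1/j$ and $|\nabla a_j|\le1$. Define

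$$f(w,s)=(s^-)^2+\max\Big\{\delta(w),\ \sup_j\,[a_j(w)-a_j(0)s/j]\Big\}.$$

This function is finite, convex and nonincreasing in $s$. For $w\ne0$ it equals $\delta(w)$ when $s$ is large, so the zero function is a tangent. On the other hand $f(0,s)$ is positive and tends to $0$ as $s\to\infty$. Under the $n-1$ equations $w=0$, Problem II has a solution and Problem I has none.

Let $(\sigma,\tau)$ be the slope of a tangent $\ell$, so that $\tau\le0$, and let $M$ be a flat of dimension at least two. If $\tau<0$, or if $M$ is not parallel to the $s$-axis, then $f-\ell$ has bounded level sets on $M$.

Otherwise $\tau=0$ and $M=W\times R$ with $\dim W\ge1$. The function $\delta(w)-\sigma'w$ attains its minimum on $W$. If $0$ is a minimizer, then $W$ is a subspace orthogonal to $\sigma$, because $\nabla\delta(0)=0$. The nonzero points of $W\cap Z$ are then minimizers too. So there is always a nonzero minimizer $w$, and $(w,s)$ minimizes $f-\ell$ on $M$ for large $s$.

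By (3.2), no asymptote of dimension at least two is parallel to a tangent. The last remark of Section 7 completes the argument.
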